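# Interior backtracking for semidefinite complementarity problems: a sharp threshold in the scaling of the Newton direction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the centered primal–dual Newton method for monotone semidefinite linear complementarity problems when interior feasibility is kept only by stepping a fixed fraction $\theta$ of the way to the boundary. The starting point is strictly feasible, one step length is used for both variables, and the centering parameters stay in a compact subinterval of $(0,1)$. The directions form a family indexed by $q\in\mathbb R$, in which $q=0$ is the Nesterov–Todd direction and $q=\pm1$ are the two HKM directions.

For $|q|<1$ and every $\theta\in(0,1)$, we prove that the method, with monotone or nonmonotone backtracking on the gap, has step lengths bounded away from zero and drives the gap to zero R-linearly. No neighborhood of the central path and no nondegeneracy condition is needed. For $|q|\ge1$ and every $\theta\in[0.95,1)$, we construct a strictly feasible semidefinite program of order 49 and a starting point from which the gap converges to a positive number. A cap on the growth of one matrix variable restores convergence for all $\theta\in(0,1)$.

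*MSC:* 90C22; 90C33; 90C51; 65K05

*Keywords:* Interior backtracking; Fraction-to-the-boundary rule; Semidefinite programming; Scaled Newton direction; Global convergence

## 1. Introduction

Consider the constrained system of equations

$$XS=0,\qquad (X,S)\in\mathcal M,\qquad X\succeq0,\quad S\succeq0. \tag{1.1}$$

Here $X$ and $S$ belong to a space $\mathcal S$ of real symmetric matrices of order $n$ with a fixed block diagonal structure. The set $\mathcal M\subset\mathcal S\times\mathcal S$ is affine, of dimension $\dim\mathcal S$, and its direction space $\mathcal L$ is monotone:

$$\langle\Delta X,\Delta S\rangle\ge0\quad\text{for all }(\Delta X,\Delta S)\in\mathcal L. \tag{1.2}$$

This is the monotone semidefinite complementarity problem of [7]. Semidefinite programming is the case $\mathcal L=L\times L^\perp$. For diagonal matrices, (1.1) is a bound-constrained system.

The simplest Newton method for a constrained system shortens each step until the iterate stays in the interior. Zhu [17] analyzed such a method, with affine scaling and a nonmonotone line search, for bound-constrained semismooth equations and complementarity problems. The global result there, Theorem 3.5, assumes that the feasible step lengths stay away from zero and that the scaling matrices have bounded condition numbers. The textbook analysis for linear programming in [15] also assumes a lower bound on the step lengths. Such an assumption excludes the main danger, namely that the boundary stops the iteration before it reaches a solution. For nonconvex programs this does happen [16]. We ask when the assumption is true for (1.1), and whether the scaling matters.

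Earlier convergence results add safeguards. Trust regions are used in [5,14]. For linear programming, Kojima et al. [6] designed special step rules from the distances to the boundary. For semidefinite programming, Monteiro and Zhang [9] proved polynomial convergence inside a neighborhood of the central path, both for the Nesterov–Todd (NT) direction [12] and for the HKM directions [4,7,8]. Implementations usually enforce no neighborhood and take a fraction close to one of the step to the boundary; see, for example, [13].

The closest negative result is due to Muramatsu and Vanderbei [11]. They showed that the *uncentered* method can fail with the HKM direction, on an example where the NT direction succeeds. That leaves open whether centering prevents failure, and whether the NT direction is safe in general.

We answer both questions for strictly feasible starting points and a common step length. The directions are indexed by a real number $q$, with $q=0$ for NT and $q=\pm1$ for HKM. The centering parameters lie in a compact subinterval of $(0,1)$, and $\theta$ is the fraction of the step to the boundary.

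* If $|q|<1$, then for every $\theta\in(0,1)$ the step lengths stay away from zero and the gap tends to zero R-linearly. The rate depends only on $n$, the parameters and the initial centrality (Theorem 3.5).
* If $|q|\ge1$ and $\theta\in[0.95,1)$, the method can fail on a strictly feasible semidefinite program, for any prescribed sequence of such centering parameters (Theorem 4.4).
* If $|q|\ge1$, a cap on the growth of one variable restores convergence for every $\theta\in(0,1)$. For $q=1$ the cap is $S_{k+1}\preceq4S_k$ (Theorem 3.5).

Thus, for $\theta\ge0.95$, the HKM directions lie exactly at the threshold where global convergence is lost. Our rate constants are not polynomial in $n$, and the failing starting points are specially chosen.

The algorithm is stated in Section 2 and its convergence is proved in Section 3. Section 4 constructs the counterexample, and Section 5 gives applications.

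*Notations.* We write $\langle X,S\rangle=\operatorname{tr}XS$ and $\mu=\mu(X,S)=\langle X,S\rangle/n$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For $X,S\succ0$, the eigenvalues of $XS$ are $v_1\le\dots\le v_n$, and

$$\lambda_i=\sqrt{v_i},\qquad T_\ell=v_1+\dots+v_\ell .$$

A superscript $+$ refers to the next iterate. Throughout, $\varepsilon=1-\theta$. If $S\succ0$, the ordered eigenvalues of $XS$ are those of $S^{1/2}XS^{1/2}$, so they are nondecreasing in the symmetric matrix $X$. The same holds with the roles exchanged. We call this *eigenvalue monotonicity*.

## 2. Algorithm

### 2.1. The scaled Newton directions

Let $(X,S)\in\mathcal M$ with $X,S\succ0$, and let $\sigma\in(0,1)$. The direction $(\Delta X,\Delta S)\in\mathcal L$ is defined by

$$QR+R^{T}Q=0,\qquad R=XS+X\Delta S+\Delta XS-\sigma\mu I,\qquad Q=S(XS)^{(q-1)/2}. \tag{2.1}$$

These directions belong to the commutative class of [9]; see also [10]. The values $q=1$ and $q=-1$ give $Q=S$ and $Q=X^{-1}$, which define the two HKM directions. The value $q=0$ gives the NT direction. As in [1], the centering term can be viewed as the residual of an inexact Newton step for $XS=0$.

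Choose a nonsingular $G$ such that

$$G^{-1}XG^{-T}=G^TSG=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),$$

and put

$$U=G^{-1}\Delta XG^{-T},\qquad Z=G^T\Delta SG,\qquad r_i=\frac{\sigma\mu}{\lambda_i}-\lambda_i,\qquad \chi(\tau)=\frac{1+\tau^{q-1}}{1+\tau^{q+1}}.$$

**Lemma 2.1.** *Equation (2.1) has a unique solution in $\mathcal L$. It is equivalent to*

$$U_{ii}+Z_{ii}=r_i,\qquad Z_{ij}=-\tau\chi(\tau)U_{ij}\quad(i<j,\ \tau=\lambda_i/\lambda_j). \tag{2.2}$$

*Exchanging $X$ and $S$ replaces $q$ by $-q$.*

**Proof.** We have $Q=G^{-T}\Lambda^qG^{-1}$ and

$$\widetilde R:=G^{-1}RG=\Lambda^2+\Lambda Z+U\Lambda-\sigma\mu I.$$

So (2.1) reads $\lambda_i^q\widetilde R_{ij}+\lambda_j^q\widetilde R_{ji}=0$, which is (2.2). In the homogeneous system each $Z_{ij}$ is a negative multiple of $U_{ij}$, and (1.2) forces $U=Z=0$. The system is square, so it is uniquely solvable. Finally, replacing $q$ by $-q$ replaces $\tau\chi(\tau)$ by its reciprocal. □

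### 2.2. The interior backtracking algorithm

Choose $q\in\mathbb R$, numbers $\theta,\omega,\eta\in(0,1)$, bounds $0<\sigma_{\min}\le\sigma_{\max}<1$, and an integer $M\ge0$. Let $(X_0,S_0)\in\mathcal M$ with $X_0,S_0\succ0$. For $k=0,1,\dots$ do:

1. Choose $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and compute $(\Delta X_k,\Delta S_k)$ from (2.1).
2. Set $\hat\alpha_k=\min\{1,\theta\bar\alpha_k\}$, where
$$\bar\alpha_k=\sup\{\alpha:\ X_k+\alpha\Delta X_k\succeq0,\ S_k+\alpha\Delta S_k\succeq0\}.$$
3. Put $\bar\mu_k=\max_{0\le j\le\min\{k,M\}}\mu_{k-j}$. Let $\alpha_k$ be the first $\alpha$ among $\hat\alpha_k,\omega\hat\alpha_k,\omega^2\hat\alpha_k,\dots$ such that
$$\mu(X_k+\alpha\Delta X_k,S_k+\alpha\Delta S_k)\le\bar\mu_k-\eta\alpha(1-\sigma_k)\mu_k. \tag{2.3}$$
4. Set $(X_{k+1},S_{k+1})=(X_k,S_k)+\alpha_k(\Delta X_k,\Delta S_k)$.

For $|q|\ge1$ we also consider the *capped algorithm*. It reduces $\hat\alpha_k$, if necessary, to the largest $\alpha$ satisfying

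$$S_k+\alpha\Delta S_k\preceq\gamma S_k\quad(q\ge1),\qquad X_k+\alpha\Delta X_k\preceq\gamma X_k\quad(q\le-1). \tag{2.4}$$

Here $\gamma=4$ if $|q|=1$, and $\gamma=2$ if $|q|>1$.

**Remark 1.** Step 3 is the nonmonotone rule of [3], which is also used in [17]. By (2.2),

$$\mu(X+\alpha\Delta X,S+\alpha\Delta S)=(1-\alpha(1-\sigma))\mu+\alpha^2\langle U,Z\rangle/n. \tag{2.5}$$

Hence Step 3 terminates. For a semidefinite program $\langle U,Z\rangle=0$, so $\alpha_k=\hat\alpha_k$ and no line search takes place.

**Remark 2.** Step 2 and eigenvalue monotonicity give

$$X^+\succeq\varepsilon X,\qquad S^+\succeq\varepsilon S,\qquad v_i^+\ge\varepsilon^2v_i. \tag{2.6}$$

## 3. Convergence analysis

Throughout this section we make the following assumption.

**Assumption A1.** Either $|q|<1$, or the capped algorithm is used.

By symmetry we take $q\ge0$. Then $1\le\chi(\tau)\le1/\tau$ on $(0,1]$, and

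$$\lim_{\tau\downarrow0}\chi(\tau)=\begin{cases}\infty,&0\le q<1,\\2,&q=1,\\1,&q>1.\end{cases} \tag{3.1}$$

The first three lemmas concern a single step. We work in scaled coordinates, so that $X^+=\Lambda+\alpha U$ and $S^+=\Lambda+\alpha Z$. We write

$$\beta=\alpha\sigma\mu,\qquad \hat U=\Lambda^{-1/2}U\Lambda^{-1/2},\qquad \hat Z=\Lambda^{-1/2}Z\Lambda^{-1/2}.$$

**Lemma 3.1.** *With $d_i=(U_{ii}-Z_{ii})/2$,*

$$\langle U,Z\rangle+\sum_id_i^2+\sum_{i\ne j}|U_{ij}Z_{ij}|=\frac{\|r\|^2}4\le\frac{n\mu^2}{4v_1}. \tag{3.2}$$

*For $i<j$ and $\tau=\lambda_i/\lambda_j$,*

$$\hat U_{ij}^2=\frac{|U_{ij}Z_{ij}|}{\chi(\tau)v_i},\qquad \hat Z_{ij}^2\le\frac{\tau|U_{ij}Z_{ij}|}{v_i}. \tag{3.3}$$

*If $0\le\ell<n$ and $N=\{\ell+1,\dots,n\}$, then*

$$\|\hat U_{NN}\|,\ \|\hat Z_{NN}\|\le\frac{\|r\|}{\sqrt{v_{\ell+1}}}. \tag{3.4}$$

*In particular, $\|\hat U\|,\|\hat Z\|\le\sqrt n\,\mu/v_1$.*

**Proof.** By (2.2), $U_{ii}Z_{ii}=r_i^2/4-d_i^2$, and $U_{ij}Z_{ij}\le0$ for $i\ne j$. This gives the equality in (3.2). Since $v_1\le\mu$,

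$$\|r\|^2=\sigma^2\mu^2\sum_iv_i^{-1}+(1-2\sigma)n\mu\le n\mu^2/v_1 .$$

Next, (3.3) follows from (2.2), the identity $\lambda_i\lambda_j=v_i/\tau$, and $\tau\chi(\tau)\le1$. Finally, $U_{ii}^2$ and $Z_{ii}^2$ are at most $r_i^2/2+2d_i^2$. Summing the squared entries and using (1.2), (3.2) and (3.3) gives (3.4). □

The next lemma shows that a large centering term lifts any eigenvalue that lies just below a gap in the spectrum.

**Lemma 3.2.** *Let $K=17n/\varepsilon^2$. For $1\le\ell<n$,*

$$v_\ell^+\ge K^{-1}\min\{\beta,v_{\ell+1}\}.$$

**Proof.** Put $A=\Lambda^{1/2}X^+\Lambda^{1/2}$ and $B=\Lambda^{1/2}S^+\Lambda^{1/2}$. Then

$$A,B\succeq\varepsilon\Lambda^2,\qquad A_{ii}+B_{ii}=(2-\alpha)v_i+\beta .$$

These relations are symmetric in $A$ and $B$, so we may assume $A_{11}\ge\beta/2$.

Let $z=ae_1+w$ with $w\in\operatorname{span}\{e_{\ell+1},\dots,e_n\}$, and put $p=z^TAz$. Then

$$p\ge\varepsilon w^T\Lambda^2w\ge\varepsilon v_{\ell+1}\|w\|^2.$$

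A positive semidefinite matrix is bounded above by $n$ times its diagonal. Hence $w^TAw\le n(2w^T\Lambda^2w+\beta\|w\|^2)$, and

$$\frac{a^2\beta}2\le a^2A_{11}\le2p+2w^TAw\le p\Big(2+\frac{4n}{\varepsilon}+\frac{2n\beta}{\varepsilon v_{\ell+1}}\Big).$$

It follows that

$$\|z\|^2\le\frac{17n\,p}{\varepsilon\min\{\beta,v_{\ell+1}\}}.$$

These vectors $z$ form a subspace of dimension $n-\ell+1$. By the Courant–Fischer theorem, the $\ell$th smallest eigenvalue of $A$ is at least $\varepsilon\min\{\beta,v_{\ell+1}\}/(17n)$. Since $A$ is similar to $X^+\Lambda$ and $S^+\succeq\varepsilon\Lambda$, eigenvalue monotonicity finishes the proof. □

We now show that the sum of a well-separated cluster of small eigenvalues cannot decrease.

**Lemma 3.3.** *For every $C\ge1$ there is $\Gamma(C)\ge1$, depending also on $n,q,\theta,\sigma_{\min}$, with the following property. If $1\le\ell<n$ and*

$$T_\ell\le Cv_1,\qquad v_{\ell+1}\ge\Gamma(C)T_\ell,$$

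*then $T_\ell^+\ge T_\ell$.*

**Proof.** Write $T=T_\ell$ and $b=\beta/T$, and take $\Gamma\ge K$. If $b\ge K$, Lemma 3.2 gives $T_\ell^+\ge v_\ell^+\ge T$. So assume $b<K$.

Let $J=\{1,\dots,\ell\}$ and $N=\{\ell+1,\dots,n\}$. Below, the constants in $O(\cdot)$ depend only on $n,q,\theta,\sigma_{\min},C$. The symbol $o(1)$ denotes a quantity that tends to zero uniformly as $\Gamma\to\infty$ with these parameters fixed. Lemma 3.1 gives

$$\alpha\|r\|/\sqrt{v_1}=O(b),\qquad \alpha^2\|r\|^2=O(\beta),\qquad X^+,S^+\preceq O(1)\Lambda. \tag{3.5}$$

*Step 1: separating the two blocks.* For $i\in J$ and $j\in N$ we have $\lambda_i/\lambda_j\le\Gamma^{-1/2}$. By (3.2), (3.3) and (3.5),

$$\vartheta:=\alpha\|\hat Z_{JN}\|/\varepsilon=o(1)\,b .$$

The off-diagonal block part of $S^+$ is bounded below by $-\varepsilon\vartheta\Lambda$, and its block diagonal part by $\varepsilon\Lambda$. Therefore

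$$S^+\succeq(1-\vartheta)\operatorname{diag}(S^+_{JJ},S^+_{NN}). \tag{3.6}$$

Put $\delta=\Gamma^{-1/4}$. By (3.4), $\alpha\|\hat U_{NN}\|=O(\Gamma^{-1/2})$. So $X^+_{NN}\succeq(1-\delta)\Lambda_N$ for large $\Gamma$. Taking a Schur complement gives

$$X^+\succeq\operatorname{diag}(Y,\delta\Lambda_N),\qquad Y=X^+_{JJ}-\frac{\alpha^2}{1-2\delta}U_{JN}\Lambda_N^{-1}U_{NJ}. \tag{3.7}$$

By (3.5), the eigenvalues of $YS^+_{JJ}$ are at most $O(T)$. Those of $\delta\Lambda_NS^+_{NN}$ are at least $\varepsilon\Gamma^{3/4}T$. For large $\Gamma$, the former are therefore the $\ell$ smallest eigenvalues of the block diagonal product. Applying eigenvalue monotonicity first with (3.6) and then with (3.7), we obtain

$$T_\ell^+\ge(1-\vartheta)\operatorname{tr}(YS^+_{JJ}). \tag{3.8}$$

*Step 2: the gain.* Let $W=\sum_{i\in J,\,j\in N}|U_{ij}Z_{ij}|$. By (1.2) and (2.2),

$$\langle U_{JJ},Z_{JJ}\rangle\ge2W-\tfrac14\sum_{j\in N}r_j^2 .$$

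Since $\mu\ge v_{\ell+1}/n\ge\Gamma T/n$, we have $\alpha T=o(1)\beta$ and

$$\alpha^2\sum_{j\in N}r_j^2\le\frac{n\beta^2}{v_{\ell+1}}+\frac{n\beta^2}{\sigma^2\mu}=o(1)\beta .$$

Consequently,

$$\operatorname{tr}(X^+_{JJ}S^+_{JJ})=(1-\alpha)T+\ell\beta+\alpha^2\langle U_{JJ},Z_{JJ}\rangle\ge T+(\ell-o(1))\beta+2\alpha^2W. \tag{3.9}$$

*Step 3: the loss.* We have $S^+_{JJ}\preceq\gamma\Lambda_J$. Here $\gamma=O(1)$ by (3.5) if $q<1$, while the cap gives $\gamma=4$ if $q=1$ and $\gamma=2$ if $q>1$. In all three cases, (2.2) and (3.1) yield

$$\operatorname{tr}(U_{JN}\Lambda_N^{-1}U_{NJ}S^+_{JJ})\le\gamma\sum_{i\in J,\,j\in N}\frac{|U_{ij}Z_{ij}|}{\chi(\lambda_i/\lambda_j)}\le(2+o(1))W. \tag{3.10}$$

By (3.2) and (3.5), $\alpha^2W=O(\beta)$. Thus (3.9) and (3.10) give $\operatorname{tr}(YS^+_{JJ})\ge T+\beta/2$ for large $\Gamma$. By (3.8),

$$T_\ell^+\ge(1-o(1)b)(1+b/2)\,T .$$

For large $\Gamma$ the right-hand side is at least $T$, uniformly in $0<b<K$. □

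**Theorem 3.4.** *Under Assumption A1 there is $c>0$, depending only on $n,q,\theta,\sigma_{\min}$, such that for all $k$,*

$$\lambda_{\min}(X_kS_k)\ge c\min\{\lambda_{\min}(X_0S_0),\mu_0,\dots,\mu_k\}. \tag{3.11}$$

**Proof.** Define

$$c_1=1,\qquad c_{\ell+1}=\big(\Gamma(c_\ell/\varepsilon^2)+1\big)c_\ell/\varepsilon^2,\qquad \Phi=\min_{1\le\ell\le n}T_\ell/c_\ell .$$

Then $v_1/c_n\le\Phi\le v_1$. We claim that $T_\ell^+\ge c_\ell\Phi$ for every $\ell<n$.

If $T_\ell\ge c_\ell\Phi/\varepsilon^2$, the claim follows from (2.6). Otherwise $T_\ell\le(c_\ell/\varepsilon^2)v_1$, and

$$v_{\ell+1}=T_{\ell+1}-T_\ell\ge c_{\ell+1}\Phi-T_\ell\ge\Gamma(c_\ell/\varepsilon^2)T_\ell .$$

Lemma 3.3 then gives $T_\ell^+\ge T_\ell\ge c_\ell\Phi$.

Since $T_n^+=n\mu^+$, we conclude that $\Phi^+\ge\min\{\Phi,n\mu^+/c_n\}$. Induction proves (3.11) with $c=1/c_n$. □

**Theorem 3.5.** *Let Assumption A1 hold, and put $\pi_0=\lambda_{\min}(X_0S_0)/\mu_0$. There are $a,\delta\in(0,1)$, depending only on $n$ and the parameters of the algorithm, such that for all $k$,*

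$$\alpha_k\ge a\min\Big\{1,\frac{\lambda_{\min}(X_0S_0)}{\mu_k}\Big\}\ge a\pi_0,\qquad \mu_k\le(1-\delta\pi_0)^{\lfloor k/(M+1)\rfloor}\mu_0 .$$

*The iterates are bounded, and every accumulation point solves (1.1).*

**Proof.** By Lemma 3.1, $\hat\alpha_k\ge\theta v_1/(\sqrt n\,\mu_k)$, with or without the cap. By (2.5) and (3.2), the test (2.3) holds whenever

$$\alpha\le4(1-\eta)(1-\sigma_{\max})v_1/\mu_k.$$

Hence

$$\alpha_k\ge a_0\frac{\lambda_{\min}(X_kS_k)}{\mu_k},\qquad a_0=\min\Big\{\frac\theta{\sqrt n},\ 4\omega(1-\eta)(1-\sigma_{\max})\Big\}.$$

The sequence $\bar\mu_k$ is nonincreasing, so $\mu_k\le\mu_0$. For $j\le k$, (2.6) gives

$$\mu_j\ge\varepsilon^{2M}\bar\mu_j\ge\varepsilon^{2M}\mu_k .$$

Theorem 3.4 now yields the bound on $\alpha_k$ with $a=a_0c\,\varepsilon^{2M}$.

Put $\delta=\eta a(1-\sigma_{\max})\varepsilon^{2M}$. By (2.3), $\mu_{k+1}\le(1-\delta\pi_0)\bar\mu_k$. Therefore $\bar\mu_{k+M+1}\le(1-\delta\pi_0)\bar\mu_k$, which proves the rate.

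Finally, (1.2) applied to $(X_k-X_0,S_k-S_0)$ gives

$$\langle X_k,S_0\rangle+\langle X_0,S_k\rangle\le2n\mu_0 .$$

So the iterates are bounded. Every accumulation point is feasible and has zero gap, and hence solves (1.1). □

## 4. The failure of convergence

In this section the cap is not used, $q\ge1$, and $\theta\in[0.95,1)$. We write $\chi$ for the limit in (3.1), so $\chi=2$ if $q=1$ and $\chi=1$ if $q>1$.

Without the cap, the loss in (3.10) can exceed the gain in (3.9). We derive the limiting iteration near a nonoptimal face, find a self-similar solution of it, and show that a true sequence of iterates follows this solution.

### 4.1. The limiting iteration

We use 24 blocks of order two and one block of order one. For $t>0$, the blocks of order two are

$$X^{(i)}=\begin{pmatrix}x_i&y_i\\y_i&1\end{pmatrix},\qquad S^{(i)}=\begin{pmatrix}ts_i&tu_i\\tu_i&w_i\end{pmatrix}. \tag{4.1}$$

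The last block of $X$ is a variable $e$, and the last block of $S$ is $1$.

Let $\mathcal D$ be a subspace of $\mathbb R^{24}\times\mathbb R^{24}$, and let $\mathcal D^\perp$ be its orthogonal complement for the pairing $x^Ts+2y^Tu$. Given a vector $\mathbf p_0$, impose

$$(x,y)\in\mathbf p_0+\mathcal D^\perp,\qquad (s,u)\in\mathcal D,\qquad w\text{ and }e\text{ free}. \tag{4.2}$$

This defines a primal–dual pair of semidefinite programs with primal objective $e$. Write $z=(x,y,s,u,w,e)$ and $\xi_i=x_i-y_i^2$.

The Newton direction has $\Delta e=\sigma\mu-e$. In each block of order two, omitting the index $i$, we write it as

$$\Delta X=\frac{\sigma\mu}tX',\quad X'=\begin{pmatrix}x'&y'\\y'&0\end{pmatrix},\qquad \Delta S=\sigma\mu S',\quad S'=\begin{pmatrix}s'&u'\\u'&w'\end{pmatrix}. \tag{4.3}$$

Put $\tilde t=t^{(q-1)/2}$ if $q>1$, and $\tilde t=0$ if $q=1$.

**Lemma 4.1.** *Near any $z$ with $\xi,s,w,e>0$, the vector $(x',y',s',u',w')$ extends to an analytic function of $(z,\sigma,t,\tilde t)$ near $t=\tilde t=0$. At $t=\tilde t=0$, its first four components are the unique solution of*

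$$\begin{gathered}s_i(x_i'-2y_iy_i')+\xi_is_i'=1,\qquad u_i'+y_is_i'+\chi s_iy_i'=0\qquad(1\le i\le24),\\ (x',y')\in\mathcal D^\perp,\qquad(s',u')\in\mathcal D.\end{gathered} \tag{4.4}$$

**Proof.** Consider one block. At $t=0$, the matrix $SX$ has the simple eigenvalues $0$ and $w$, with eigenvectors $(1,-y)^T$ and $(0,1)^T$. These extend to analytic eigenvalues $v_1,v_2$ and eigenvectors $f_1,f_2$. We may normalize $f_2=(t\varphi,1)^T$ with $\varphi$ analytic. The quotient

$$v_1/t=\xi(sw-tu^2)/v_2$$

is analytic and equals $\xi s$ at $t=0$. Put $g_j=Xf_j$. At $t=0$ we have $g_1=(\xi,0)^T$ and $g_2=(y,1)^T$.

For this block, $f_j$ is a multiple of the $j$th column of $G^{-T}$, and $g_j$ is $\lambda_j$ times the same multiple of the $j$th column of $G$. Hence (2.2) becomes

$$\frac{v_j}t\,f_j^TX'f_j+g_j^TS'g_j=\Big(1-\frac{v_j}{\sigma\mu}\Big)f_j^Tg_j\qquad(j=1,2),$$

$$\chi\big(\sqrt{v_1/v_2}\big)\,\frac{v_1}t\,f_1^TX'f_2+g_1^TS'g_2=0 .$$

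Since $f_2^TX'f_2/t=t\varphi^2x'+2\varphi y'$, all coefficients are analytic in $(z,\sigma,t,\tilde t)$.

At $t=\tilde t=0$, the equation for $j=1$ and the last equation, divided by $\xi$, are the two equations in (4.4). The equation for $j=2$ contains $w'$ with coefficient one, and so determines it.

It remains to check that (4.4) is nonsingular. A solution of the homogeneous system satisfies

$$0=\sum_i(x_i's_i'+2y_i'u_i')=-\sum_i\Big(\frac{\xi_i}{s_i}(s_i')^2+2\chi s_i(y_i')^2\Big).$$

Thus $s'=y'=0$, and then $x'=u'=0$. □

### 4.2. A self-similar solution

Let $\rho>0$. A *$\rho$-cycle* consists of 3-periodic sequences $\xi_j>0$, $s_j>0$ and $y_j$, with $y_0+y_1+y_2=0$, such that

$$s_j(\xi_{j+1}-\xi_j+h_j^2)+\xi_j(\rho s_{j+1}-s_j)=1,\qquad h_j=y_{j+1}-y_j. \tag{4.5}$$

Put $x_j=\xi_j+y_j^2$. For $\rho\ne1$, let $u_j$ be the unique 3-periodic solution of

$$\rho u_{j+1}-u_j=b_j,\qquad b_j=-y_j(\rho s_{j+1}-s_j)-\chi s_jh_j. \tag{4.6}$$

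Define

$$\Psi_i=\sum_{j=0}^2(x_{j+i}s_j+2y_{j+i}u_j).$$

We call step $j$ of the cycle *strict* if

$$\rho s_{j+1}>\varepsilon s_j,\qquad \xi_{j+1}>\varepsilon\xi_j+\frac\varepsilon\theta h_j^2. \tag{4.7}$$

By a Schur complement, the second inequality is equivalent to

$$\begin{pmatrix}x_{j+1}&y_{j+1}\\y_{j+1}&1\end{pmatrix}\succ\varepsilon\begin{pmatrix}x_j&y_j\\y_j&1\end{pmatrix}.$$

**Lemma 4.2.** *There are $\rho\in(0,1)$ and eight $\rho$-cycles with the following properties.*

1. *The sums of $\Psi_{-1}$, $\Psi_0$ and $\Psi_1$ over the eight cycles are equal.*
2. *All 24 steps are strict except one. The exceptional step belongs to a cycle with $y=0$, and it satisfies $\xi_{j+1}=\varepsilon\xi_j$ and $\rho s_{j+1}>\varepsilon s_j$.*

**Proof.** Put $A=\Psi_{-1}-\Psi_0$ and $B=\Psi_1+\Psi_{-1}-2\Psi_0$. We must make the sums of $A$ and of $B$ vanish.

Adding a constant to $u$ changes neither $A$ nor $B$. So we may replace $u$ by its mean-zero part, which solves (4.6) with $b$ replaced by its mean-zero part. This part depends smoothly on the data also at $\rho=1$, because the cyclic shift has no eigenvalue $1$ on mean-zero sequences. Thus $A$ and $B$ extend smoothly to $\rho=1$.

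We first work at $\rho=1$. Let $\partial$ denote the forward difference in $j$. Since $\sum y_j=\sum h_j=0$,

$$A=\sum_j(x_j\partial s_j+2y_jb_j),\qquad B=-\sum_j(\partial x_j\partial s_j+2h_jb_j).$$

Summing (4.5) gives $\sum\partial\xi_j\partial s_j=\sum s_jh_j^2-3$. Also $\partial x_j=\partial\xi_j+2y_jh_j+h_j^2$. Hence

$$A=\sum_j\big[(\xi_j-y_j^2)\partial s_j-2\chi s_jy_jh_j\big],\qquad B=3-\sum_jh_j^2(s_{j+1}-2\chi s_j). \tag{4.8}$$

*Diagonal cycles.* For $0<a\le1$, take

$$y=0,\qquad s=(1,\ 2,\ 5-2a),\qquad \xi=\Big(2a+\frac{1-a}{5-2a},\ 1,\ a\Big).$$

Substitution verifies (4.5). By (4.8), $B=3$ and

$$A=A_{\rm d}(a):=3-4a+2a^2+\frac{1-a}{5-2a}.$$

The derivative of $A_{\rm d}$ is $-4+4a-3/(5-2a)^2<0$. Moreover,

$$A_{\rm d}(1)=1,\qquad A_{\rm d}(1/2)=13/8,\qquad 2.9<A_{\rm d}(\varepsilon)<3.2 .$$

All ratios $s_{j+1}/s_j$ are at least $1/5$, and

$$\xi_1/\xi_0>1/3,\qquad \xi_2/\xi_1=a,\qquad \xi_0/\xi_2>1.$$

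So all steps are strict if $a\ge1/2$. For $a=\varepsilon$ there is exactly one exceptional step, of the required kind.

*Rotating cycles.* For $11\le m\le15$, put $D=(m-1)(m-3)$ and take

$$\xi=(1,1,3),\qquad y=\frac{\sqrt{m+1}}3(-2,1,1),\qquad s=\frac1D\,(1,\ m^2-5m+3,\ m).$$

The three equations (4.5) read

$$ms_0+s_1=1,\qquad s_1+s_2=1,\qquad(m-4)s_2+3s_0=1,$$

and they hold. All steps are strict, because $s_{j+1}/s_j\ge1/15$ and

$$\varepsilon\xi_j+\frac\varepsilon\theta h_j^2\le\frac3{20}+\frac{16}{19}<1 .$$

Formula (4.8) gives $B=3-E(m)$ and $A=A_{\rm r}(m)$, where

$$E(m)=(m+1)\Big(1-\frac{(2\chi+1)m+2\chi-1}D\Big),$$

$$-3A_{\rm r}(m)=E(m)+\frac{6(m-1)-(2+2\chi)(m+1)}D. \tag{4.9}$$

Both factors of $E$ are positive and have positive derivative on $[11,15]$. For both values of $\chi$,

$$E(11)\le6.9,\qquad E(15)\ge60/7 .$$

The last fraction in (4.9) has absolute value at most $1/4$.

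*Balancing.* Take three copies of the rotating cycle with parameter $m$, four copies of the diagonal cycle with parameter $a$, and one diagonal cycle with parameter $\varepsilon$. The two required equations are

$$24-3E(m)=0,\qquad 3A_{\rm r}(m)+4A_{\rm d}(a)+A_{\rm d}(\varepsilon)=0. \tag{4.10}$$

The first has a solution $m\in(11,15)$. By (4.9), the second then prescribes a value of $4A_{\rm d}(a)$ in $[4.55,5.35]$. This interval lies in $(4,6.5)$, so there is a solution $a\in(1/2,1)$. The Jacobian of (4.10) in $(m,a)$ is triangular and nonsingular.

*Passing to $\rho<1$.* Both families extend smoothly to $\rho$ near $1$.

For a diagonal cycle, keep $y=0$, $\xi_1=1$ and $\xi_2=a$, and take

$$s=\big(1,\ 2/\rho,\ (4+\rho-2a)/\rho^2\big).$$

Then (4.5) holds for $j=0,1$, and the equation for $j=2$ determines $\xi_0$.

For a rotating cycle, keep $s$ and $y$ and solve the linear system (4.5) for $\xi$. This system is nonsingular unless $\prod_j(2-\rho s_{j+1}/s_j)=1$. The product is negative for $\rho$ near $1$.

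By the implicit function theorem, the two balance equations can be solved for $(m,a)$ at every $\rho<1$ sufficiently close to $1$. The strict inequalities persist, and the exceptional equality $\xi_2=\varepsilon\xi_1$ holds by construction. □

### 4.3. The true iterates

We need a standard consequence of the Lyapunov–Perron method, whose proof we include.

**Lemma 4.3.** *Let $F$ be a $C^1$ map near a fixed point $z^*$ in a finite-dimensional affine space. Let the maps $g_k$ have $C^1$ norms $O(\varrho^k)$ on a fixed neighborhood of $z^*$, where $0<\varrho<1$. Then there is $b\in(0,1)$ such that, for every sufficiently large $k_0$, some sequence satisfies*

$$z_{k+1}=F(z_k)+g_k(z_k),\qquad\|z_k-z^*\|\le b^k\qquad(k\ge k_0).$$

**Proof.** Take $z^*=0$ and let $H=F'(0)$. Choose $b\in(\varrho,1)$ that is not the modulus of an eigenvalue of $H$. Let $P_-$ and $P_+$ be the spectral projections for the eigenvalues of modulus below and above $b$. Put $R_j(z)=F(z)-Hz+g_j(z)$, and consider the equations

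$$z_k=\sum_{j=k_0}^{k-1}H^{k-1-j}P_-R_j(z_j)-\sum_{j=k}^\infty H^{k-1-j}P_+R_j(z_j).$$

Negative powers of $H$ are taken on the range of $P_+$.

Use the norm $\sup_{k\ge k_0}b^{-k}\|z_k\|$. The linear operator acting on $(R_j(z_j))_j$ is bounded independently of $k_0$. As $j\to\infty$, both $b^{-j}\|R_j(0)\|$ and the Lipschitz constant of $R_j$ on $\{\|z\|\le b^j\}$ tend to zero. For large $k_0$, the right-hand side is therefore a contraction of the unit ball. Its fixed point satisfies the recursion. □

**Theorem 4.4.** *Let $|q|\ge1$ and $\theta\in[0.95,1)$. There is a semidefinite program of order 49, with strictly feasible primal and dual and with a strictly complementary solution, that has the following property. For every prescribed sequence $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,1)$, there is a strictly feasible starting point from which the algorithm without the cap satisfies*

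$$\sum_k\alpha_k<\infty,\qquad\langle X_k,S_k\rangle\to25 .$$

*Both objective values converge to nonoptimal limits.*

**Proof.** By Lemma 2.1 we may assume $q\ge1$.

*The program.* Take $\rho$ and the cycles from Lemma 4.2. Index the 24 blocks by a cycle and a phase $j\in\mathbb Z/3\mathbb Z$. Let $\mathbf p_i$ have the entry $(x_{j+i},y_{j+i})$ in that block, and let $\mathbf d_i$ have the entry $(s_{j+i},u_{j+i})$. In (4.2), set

$$\mathcal D=\operatorname{span}\{\mathbf d_0,\mathbf d_1,\mathbf d_2\}.$$

The pairing of $\mathbf p_i$ with $\mathbf d_l$ is the sum of $\Psi_{i-l}$ over the cycles. By Lemma 4.2(1), all differences $\mathbf p_i-\mathbf p_0$ lie in $\mathcal D^\perp$. In particular, the program is invariant under cyclic relabeling of the phases.

Let $z^*$ be the point with $(x,y)=\mathbf p_0$, $(s,u)=\mathbf d_0$, all $w_i=1$ and $e=1$. For small $t>0$ it gives a strictly feasible pair. Setting $e=0$ and all $S^{(i)}=0$ gives a strictly complementary solution, with optimal value $0$.

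*The step near $z^*$.* By (4.5) and (4.6), the solution of (4.4) at $z^*$ is

$$(x',y')=\mathbf p_1-\mathbf p_0,\qquad(s',u')=\rho\mathbf d_1-\mathbf d_0. \tag{4.11}$$

Let $\nu$ be the smallest of the following numbers: the eigenvalues of $X^{-1}X'$ and $tS^{-1}S'$ over the 24 blocks, and $t(\sigma\mu-e)/(\sigma\mu e)$. If $\nu<0$, then (4.3) gives

$$\theta\bar\alpha=\frac{\zeta t}{\sigma\mu},\qquad\zeta=-\theta/\nu .$$

In each block, $tS^{-1}$ extends analytically to $\operatorname{diag}(1/s,0)$ at $t=0$. The limiting eigenvalues of $tS^{-1}S'$ are therefore $s'/s$ and $0$.

By Lemma 4.2(2), at $z=z^*$ and $t=\tilde t=0$, exactly one of the listed numbers equals $-\theta$. It is a simple eigenvalue, and all the other numbers are larger. Hence $\zeta$ is analytic nearby and equals $1$ at that point. For small $t$ we have $\theta\bar\alpha<1$, so Remark 1 shows that the algorithm takes

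$$\alpha=\zeta t/(\sigma\mu). \tag{4.12}$$

*The orbit.* Represent the new iterate in the form (4.1), with $t$ replaced by $\rho t$. Its coordinates are

$$\Big(x+\zeta x',\ \ y+\zeta y',\ \ \frac{s+\zeta s'}\rho,\ \ \frac{u+\zeta u'}\rho,\ \ w+\zeta tw',\ \ e+\zeta t\Big(1-\frac e{\sigma\mu}\Big)\Big).$$

Follow this update by the relabeling that takes $\mathbf p_1,\mathbf d_1$ to $\mathbf p_0,\mathbf d_0$. By Lemma 4.1, the result is an analytic function of $(z,\sigma,t,\tilde t)$ with values in the affine space (4.2). At $t=\tilde t=0$ it is a map $F(z)$ that does not depend on $\sigma$. By (4.11), $F(z^*)=z^*$.

Set $t=\rho^k$. The true iteration then has the form $z_{k+1}=F(z_k)+g_k(z_k)$. The $C^1$ norms of the $g_k$ decay geometrically, uniformly over all centering parameters in $[\sigma_{\min},\sigma_{\max}]$. So $k_0$ in Lemma 4.3 can be fixed first, and the prescribed sequence can then be used from index $k_0$ on. We obtain a run of the algorithm with $z_k\to z^*$, and we renumber it from zero.

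By (4.12), its step lengths are $O(\rho^k)$. Its gap is

$$e+\sum_iw_i+t(x^Ts+2y^Tu)\to25.$$

The primal objective tends to $1$ and the dual objective tends to $-24$, whereas the optimal value is $0$. □

## 5. Applications

For semidefinite programs the line search is inactive, and the two main theorems give the following classification.

**Corollary 5.1.** *Fix $\theta\in[0.95,1)$ and $\sigma\in(0,1)$. Consider the method with direction (2.1) and step length $\min\{1,\theta\bar\alpha_k\}$. It drives the duality gap to zero on every semidefinite program, from every strictly feasible primal–dual starting point, if and only if $|q|<1$.*

**Proof.** Combine Remark 1 with Theorems 3.5 and 4.4. □

If no strictly feasible point is known, Theorem 3.5 can be applied to the self-dual embedding of [2], which has one by construction.

Next consider the variational inequality of [17, Section 5], with a monotone affine map $F$ and finite bounds. We allow symmetric matrix variables, with bounds $l\preceq x\preceq u$ and $l\prec u$. The ordinary box is the diagonal case. Put

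$$X=\operatorname{diag}(x-l,\ u-x),\qquad S=\operatorname{diag}(F(x)+w,\ w).$$

These pairs form an affine set of the required dimension, and

$$\langle\Delta X,\Delta S\rangle=\langle\Delta x,F'\Delta x\rangle\ge0.$$

Every interior point $x_0$ gives a strictly feasible pair when $w_0$ is a large multiple of the identity. Under Assumption A1, Theorem 3.5 therefore applies from every interior $x_0$, and every accumulation point of $x_k$ solves the variational inequality. No hypothesis on step lengths, condition numbers or nondegeneracy is needed.

**Concluding remark.** The mechanism behind the threshold can be read from (4.4). For a unit step of that system,

$$\sum_i(s_i^+\xi_i^+-s_i\xi_i)=24-\sum_i(y_i')^2(s_i^+-2\chi s_i).$$

So the sum of the small eigenvalues can fall only if some $s_i$ grows by more than the factor $2\chi$ while its primal block rotates. For $|q|<1$ the corresponding factor is infinite, and for $|q|\ge1$ the cap (2.4) forbids such growth.

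We have not decided whether the uncapped HKM method converges for small $\theta$, or whether it can fail from an open set of starting points. Infeasible starting points, separate step lengths and second-order correctors are also outside our analysis.
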